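# Coding schemes in non-lazy networks: elementary proofs and limits of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide Bayesian networks in the non-lazy regime develop internal codes that depend on the nonlinearity. Van Meegen and Sompolinsky found that the posterior splits into single neuron posteriors, which describe analog, redundant, or sparse codes. Their derivation uses a high-dimensional saddle point approximation. We replace it by three elementary steps: Gaussian conditioning, completing a square, and conditioning on the other neurons.

For linear networks of any depth with nondegenerate data, we prove the zero temperature result, including when the number of examples $P$ is proportional to the width $N$. We treat nonlinear networks at fixed positive temperature. For sigmoidal networks we prove factorization of all layers for a fixed data set with invertible kernel, and of the last layer, given the others, for $P=o(N)$. Their readouts concentrate near the minimum of a single neuron energy at every ratio $P/N$. For ReLU networks with one hidden layer and $\log N=o(P)$, we assume an energy gap and a bounded mean-field solution. The expected number of outlier neurons is then bounded for orthogonal inputs and at most logarithmic in general. Two counterexamples show that the nonlinear results cannot hold for all data and all ratios $P/N$.

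## I. Introduction

A trained classifier has to divide its work among its hidden neurons. It may spread the information about a class over all of them, copy it across large groups, or entrust it to a handful. Which arrangement does learning select?

The Bayesian framework makes this a question about the weight posterior. With a readout of order $1/\sqrt N$, an infinitely wide network is a Gaussian process with fixed features [1]. With a readout of order $1/N$, the features adapt to the task [2]. For this non-lazy regime, van Meegen and Sompolinsky [3] found that the posterior factorizes over neurons and layers. The resulting readout law is Gaussian for linear neurons (analog coding) and sits on finitely many points for sigmoidal neurons (redundant coding). For ReLU neurons it consists of a bulk and a few large outliers (sparse coding).

Their derivation takes a saddle point in order parameters whose dimension grows with $P$. They point out that this step is uncontrolled, and they check the linear case by a second calculation. Related self-consistent theories appear in [4,5], and condensation onto a few neurons has since been studied in the standard scaling [6].

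Parts of the picture rest on firmer ground. Deep linear networks reduce to small matrices [7,8]. These are Wishart matrices, and they concentrate in the non-lazy limit at fixed data [9]. Large deviations of nonlinear networks at fixed data are studied in [10,11], while [12] takes the single neuron description as an input. For one hidden layer, the closest work is the relative entropy bound of Nitanda [13] and of Chewi, Nitanda, and Zhang [14].

In this paper we obtain the single neuron posteriors without Fourier representations, integrals over conjugate kernels, or a high-dimensional saddle point. The tools are borrowed:

- For linear networks we use the Wishart reduction of [9], keeping track of individual neurons.
- For the last layer of a nonlinear network we complete a square, as in [13,14], and use relative entropy in the manner of Csiszár [15].
- For lower layers we derive mean-field equations from conditional laws, as Chatterjee does for spin systems [16].
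- For ReLU we identify outliers with active dual constraints, as in convex formulations of networks [17]. We then plant them in a trial measure, as is done for the zero-range process [18].

Reference [3] states no formal theorem and fixes no relative rate for $N$ and $P$. If it is read as a claim about all data at fixed $P/N$, its nonlinear part is false (Appendix D). We prove the linear part for nondegenerate data, and the nonlinear parts at fixed $T>0$ under the restrictions listed in the abstract. We do not show that every restriction is necessary. In particular, we fall short for the lower layers of deep sigmoidal networks when $P$ grows with $N$. We also lose a logarithm in the number of ReLU outliers for general inputs.

## II. Results

### A. Setup

The network has $L$ hidden layers of width $N$ and $m$ outputs:

$$z^1(x)=\frac{W_1x}{\sqrt{N_0}},\qquad z^\ell(x)=\frac{W_\ell\,\phi[z^{\ell-1}(x)]}{\sqrt N},\qquad f(x)=\frac1N A^\top\phi[z^L(x)].\tag{1}$$

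Neuron $i$ has readout weights $a_i\in\mathbb R^m$, a row of $A$, and training preactivations $z_i^\ell\in\mathbb R^P$. The $P\times m$ matrices $Y$ and $F$ contain the training targets and outputs.

The kernel of a weight sample is $\hat K_\ell(x,x')=\phi[z^\ell(x)]\cdot\phi[z^\ell(x')]/N$. The input kernel is $\hat K_0(x,x')=K_0(x,x')=x\cdot x'/N_0$. A kernel without arguments is its matrix on the training inputs, and $\hat k_\ell(x)$ or $k_0(x)$ is the vector of overlaps between $x$ and those inputs.

#### 1. Weight Posterior

Under the prior $P_0$ all weights are independent centered Gaussians, of variance $1$ in the $W_\ell$ and $\sigma_a^2$ in $A$. The posterior is

$$\Pi(d\Theta)\propto P_0(d\Theta)\exp\Big[-\frac{N}{2T}\|Y-F\|^2\Big].\tag{2}$$

Matrix norms and inner products are Frobenius, and $\langle\cdot\rangle$ is the posterior mean. We keep $m$ and $L$ fixed, and we assume bounded targets and $|x|^2\le N_0$. For nonlinear networks, $\sigma_a^2=1/P$ and $T>0$ is fixed. Constants $c,C>0$ may depend on $m,L,T$ and on assumed bounds, but not on $N,P,N_0$. A random $o(1)$ tends to zero in probability.

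The loss does not depend on the part of a weight row that is orthogonal to the training activations below it, so this part keeps its prior law. Condition on $A$, all training preactivations, and the layers below $\ell$. The test preactivations $z_i^\ell(\cdot)$ of different neurons are then independent Gaussians with mean and covariance

$$\hat k_{\ell-1}(x)^\top\hat K_{\ell-1}^+z_i^\ell,\qquad \hat K_{\ell-1}(x,x')-\hat k_{\ell-1}(x)^\top\hat K_{\ell-1}^+\hat k_{\ell-1}(x'),\tag{3}$$

where $+$ denotes the pseudoinverse. We extend all nonlinear single neuron laws to test inputs by this rule.

#### 2. Single Neuron Posteriors and Coding Schemes

For a nonlinear network, condition on the layers below $L$. Write a last layer preactivation as $z=Bw$, where $BB^\top=\hat K_{L-1}$ and $w$ has the standard normal prior in dimension $r=\operatorname{rank}\hat K_{L-1}\le P$. Put $\theta=(a,w)$ and $h(\theta)=\phi(z)a^\top$, so that $F=\frac1N\sum_ih(\theta_i)$.

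For a $P\times m$ matrix $t$, the single neuron posterior of [3] is

$$\rho(d\theta)\propto P_0(d\theta)\,e^{t\cdot h(\theta)}.\tag{4}$$

We write $\rho(\chi)$ for the mean of $\chi$ under $\rho$. The readout marginal is proportional to $e^{-PE(a)}$, where

$$E(a)=\frac12|a|^2-\frac1P\log\mathbb E_w\,e^{\phi(z)^\top ta}\tag{5}$$

and $\mathbb E_w$ is the prior average. Whenever $\rho$ is normalizable, completing the square in (2) gives the exact identity

$$\Pi\propto\rho^{\otimes N}e^{-V},\qquad V=\frac{N}{2T}\|F-Y+Tt\|^2.\tag{6}$$

Let $D=\mathrm{KL}(\Pi\,\|\,\rho^{\otimes N})$ be the relative entropy of the posterior from the factorized law. For every trial measure $\nu$, the inequality $\mathrm{KL}(\nu\|\Pi)\ge0$ reads

$$D+\langle V\rangle\le \mathrm{KL}(\nu\,\|\,\rho^{\otimes N})+\nu(V).\tag{7}$$

This inequality replaces the saddle point.

We say that $E$ has *isolated branches* if it has a bounded number of local minima $a_\gamma$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that, for large $P$, the set $\{E\le\min E+\delta\}$ lies within $\epsilon$ of these points. They satisfy $a_\gamma=\frac1Pt^\top\rho(\phi(z)\,|\,a_\gamma)$, which is $\nabla E=0$. Reference [3] takes this shape of $E$ for granted, and we say explicitly where we use it.

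The *toy task* has $L=1$, $K_0=I$, and a fixed number of classes. Each class has at least $cP$ inputs, and targets depend only on the class.

### B. Linear Networks

Let $\phi(z)=z$ and $\sigma_a^2=P^{-1/L}$. We take $T=0$, meaning that the prior is conditioned on $F=Y$. Assume that $K_0$ is invertible and define

$$U=\big(Y^\top K_0^{-1}Y/P\big)^{1/(L+1)},\qquad \bar f(x)=Y^\top K_0^{-1}k_0(x).$$

Assume that the eigenvalues of $U$ lie in $[c,C]$. For $\ell\ge1$, put

$$K_\ell(x,x')=K_0(x,x')+\sigma_a^{2(L-\ell)}\bar f(x)^\top U^{-(L-\ell+1)}\bar f(x').$$

#### 1. Training

**Theorem 1.** *Under these assumptions, let $N,P\to\infty$ with $P^{1-1/L}=o(N)$. Take a fixed number of training or test inputs on which $\bar f$ stays bounded. On these inputs, the joint law of any fixed number of neurons approaches, in the weak sense, the product of the laws*

$$a\sim\mathcal N(0,U),\qquad z^L\,|\,a\sim\mathcal N(\bar f^\top U^{-1}a,\,K_{L-1}),\qquad z^\ell\sim\mathcal N(0,K_\ell)\quad(\ell<L).\tag{8}$$

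*The mean kernels are*

$$\langle\hat K_\ell(x,x')\rangle=\Big(1-\frac mN\Big)^\ell K_0(x,x')+\sigma_a^{2(L-\ell)}\big[\bar f(x)^\top U^{-(L-\ell+1)}\bar f(x')+o(1)\big].\tag{9}$$

On training inputs $\bar f(x_\mu)=y_\mu$. Each last layer neuron therefore carries the targets with a Gaussian amplitude, which is the analog code.

#### 2. Generalization

Under the same assumptions, $\langle f(x)\rangle=\bar f(x)$ exactly, and

$$\operatorname{Cov}f(x)=\frac{P^{1-1/L}}{N}\,\big[U^L+o(1)\big]\big[K_0(x,x)-k_0(x)^\top K_0^{-1}k_0(x)\big]\to0.\tag{10}$$

The proofs are in Appendix A.

### C. Sigmoidal Networks

Let $\phi(z)=\frac12[1+\operatorname{erf}(\sqrt\pi z/2)]$.

#### 1. Training

**Theorem 2 (last layer).** *At any depth, condition on the layers below $L$. The equation*

$$Y=\rho(h)+Tt\tag{11}$$

*has a unique solution $t$. For this solution:*

*(a) $D+\langle V\rangle\le CP$. If $P=o(N)$, any fixed number of neurons are asymptotically independent with law $\rho$, in total variation.*

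*(b) If $N,P\to\infty$ at any relative rate, then for every $\delta>0$ the fraction of neurons with $E(a_i)\ge\min E+\delta$ tends to zero.*

*(c) On the toy task, with $N,P\to\infty$ at any relative rate, any fixed number of preactivations $z_{i\mu}$ are asymptotically independent given $A$, with laws $\rho(dz_\mu|a_i)$. If $E$ has isolated branches, the fractions $\hat P_\gamma$ of readouts closest to $a_\gamma$ satisfy*

$$y_\mu=\sum_\gamma\hat P_\gamma\,a_\gamma\,\rho\big(\phi(z_\mu)\,|\,a_\gamma\big)+Tt_\mu+o(1).\tag{12}$$

With isolated branches, part (b) says that the empirical readout law approaches $\sum_\gamma\hat P_\gamma\delta_{a_\gamma}$. This is the redundant code.

For the lower layers, we read the order parameters off the sample:

$$\hat t=\frac{Y-F}{T},\qquad \hat C_\ell=\frac1N\sum_iz_i^\ell z_i^{\ell\top},\qquad \tilde K_\ell=\hat K_\ell^{-1}\hat C_{\ell+1}\hat K_\ell^{-1}-\hat K_\ell^{-1}.$$

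Let $\rho_L$ be (4) with $t=\hat t$. For $\ell<L$, let

$$\rho_\ell(dz)\propto\mathcal N(dz\,|\,0,\hat K_{\ell-1})\,e^{\frac12\phi(z)^\top\tilde K_\ell\phi(z)}.\tag{13}$$

**Theorem 3 (all layers).** *Fix $Y$ and an invertible $K_0$, and let $N\to\infty$. Tag a fixed number of neurons in each layer. The order parameters are bounded in probability and change by $o(1)$ when the tagged neurons are omitted. Given the readouts and training preactivations of all other neurons, the law of the tagged neurons is within $o(1)$ of the product of the $\rho_\ell$ in total variation. Moreover,*

$$Y=\rho_L(h)+T\hat t+o(1),\qquad \hat K_\ell=\rho_\ell(\phi\phi^\top)+o(1),\qquad \hat C_\ell=\rho_\ell(zz^\top)+o(1).\tag{14}$$

These are the self-consistency equations of [3]. Every limit of the posterior is thus a mixture of factorized solutions. It is a single product law if the solution is unique.

#### 2. Generalization

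In the setting of Theorem 3, and for $\ell=L$ in the setting of Theorem 2 with $P=o(N)$ and $\rho_L=\rho$,

$$f(x)=\rho_L\big(a\,\phi[z(x)]\big)+o(1),\qquad \hat K_\ell(x,x')=\rho_\ell\big(\phi[z(x)]\phi[z(x')]\big)+o(1).\tag{15}$$

With isolated branches and large $P$, splitting the first average by branch gives the predictor of [3]. For $L=1$ and $P=o(N)$, the predictor variance tends to zero. The proofs are in Appendix B.

### D. ReLU Networks

Let $\phi(z)=\max(0,z)$ and $L=1$, as in the theory of [3].

#### 1. Training

Define

$$q(\theta)=\frac P2|a|^2+\frac12|w|^2,\qquad g=q-t\cdot h.$$

Then $\rho\propto e^{-g}$, and $h,q,g$ are homogeneous of degree two. Call $t$ *admissible* if $g\ge q/N$ everywhere. Fix $R>0$. Neurons with $|a|\le R$ form the *bulk*, and the others are *outliers*. Let $\rho_R$ be $\rho$ conditioned on the bulk.

**Theorem 4.** *For $N\ge2$ there are an admissible $t$ and $n\ge0$ nonzero points $\bar\theta_j$ with $g(\bar\theta_j)=q(\bar\theta_j)/N$ such that*

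$$Y=\rho_R(h)+\sum_{j=1}^nh(\bar\theta_j)+Tt.\tag{16}$$

*Let $N,P\to\infty$ with $\log N=o(P)$, and assume that this solution satisfies:*

*(H1) $E(a)\ge\min E+\Delta$ for $|a|>R$, with $\Delta>0$ fixed.*

*(H2) $n\le C$, and $\rho_R(e^{cz_\mu^2})\le C$ for all $\mu$.*

*Put $\Gamma=\log(NP)$. On the toy task (H2) is automatic and we put $\Gamma=1$ instead. Then:*

*(a) $D+\langle V\rangle\le C\Gamma P$. If $\Gamma P=o(N)$, any fixed number of neurons are asymptotically independent with law $\rho_R$. On the toy task, the conditional independence in Theorem 2(c) holds.*

*(b) For each $\delta>0$, the expected number of neurons with $E(a_i)\ge\min E+\delta$ is $O(\Gamma)$. In particular, the expected number of outliers is $O(\Gamma)$.*

*(c) The rescaled neurons $\hat\theta_i=\theta_i/\sqrt N$ satisfy $\langle\max_ig(\hat\theta_i)\rangle/P\le C\Gamma/N$.*

*(d) If $\Gamma P=o(N)$, or on the toy task if $E$ has a single isolated branch, then*

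$$\sum_{\text{outliers}}h(\hat\theta_i)-\sum_{j=1}^nh(\bar\theta_j)\tag{17}$$

*has mean absolute entry $o(1)$.*

The points $\bar\theta_j$ minimize $g-q/N$. Up to a factor $1-1/N$, their stationarity conditions are the outlier equations of [3]:

$$\bar a=\frac1Pt^\top\phi(\bar z),\qquad \bar z=K_0\operatorname{diag}[\phi'(\bar z)]\,t\bar a,$$

with $\phi'(0)\in[0,1]$. By (c) and (d), the outliers of a sample asymptotically solve the same minimization problem and supply the same output. This is the sparse code.

**Corollary.** *Consider the toy task with $m=1$, two equal classes, targets $\pm1$, and $T<1/\sqrt2$. Then (H1) holds, with the single branch $a_0=0$. If $N,P\to\infty$ with $\log N=o(P)$, the bulk output vanishes, and an expected $O(1)$ outliers produce the output $(1-\sqrt2\,T)y_\mu+o(1)$.*

#### 2. Generalization

In Theorem 4, suppose that $\Gamma P=o(N)$ and that the moment bound in (H2) also holds at the test inputs. With $\hat z_i(x)=z_i(x)/\sqrt N$,

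$$\begin{aligned}f(x)&=\rho_R\big(a\,\phi[z(x)]\big)+\sum_{\text{outliers}}\hat a_i\,\phi[\hat z_i(x)]+o(1),\\ \hat K_1(x,x')&=\rho_R\big(\phi[z(x)]\phi[z(x')]\big)+\sum_{\text{outliers}}\phi[\hat z_i(x)]\phi[\hat z_i(x')]+o(1).\end{aligned}\tag{18}$$

By (3), $\hat z_i(x)$ equals $k_0(x)^\top K_0^+\hat z_i$ up to a centered Gaussian of variance at most $1/N$. These are the formulas of [3], evaluated with the outliers of the sample. The proofs are in Appendix C.

## III. Discussion

*Coding Schemes.* One estimate accounts for both nonlinear codes. The whole layer is within relative entropy $O(P)$ of a product measure, up to the factor $\Gamma$ for ReLU. A single neuron whose energy exceeds the minimum by a fixed amount already costs order $P$, so few neurons can do this. With a bounded nonlinearity they do not affect the output. With ReLU they can grow to size $\sqrt N$ and carry it.

*Permutation Symmetry Breaking.* The posterior is exchangeable throughout. Outliers are planted only in a trial measure, and their presence in posterior samples is a conclusion. All our statements concern equilibrium, so they do not address the freezing of codes during sampling observed in [3].

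*Limits of Validity.* Appendix D gives sigmoidal data for which (4) is wrong at large fixed $P/N$. It also gives ReLU data for which the code is analog. Some restriction on the rate, and some assumption such as (H1), are therefore needed.

Several points remain open here:

- Theorem 3 when $P$ is comparable to $N$.
- The logarithm in Theorem 4 for general inputs.
- Nonlinear networks at exactly $T=0$.
- The shape of $E$ for general tasks. We verify isolated branches only on toy tasks with one output.

## Appendix A: Linear Networks

### 1. Readout Covariance

Propagate the readouts backwards by $G_L=A$ and $G_{\ell-1}=W_\ell^\top G_\ell/\sqrt N$, and set $z^0(x)=x\sqrt{N/N_0}$. Then $f(x)=G_\ell^\top z^\ell(x)/N$ for every $\ell$. For $\ell\ge1$, write

$$G_\ell=\sqrt N\,O_\ell Q_\ell^{1/2},\qquad Q_\ell=G_\ell^\top G_\ell/N,\qquad O_\ell^\top O_\ell=I_m.$$

Under the prior, given $G_L,\dots,G_\ell$, the rows of $G_{\ell-1}$ are independent $\mathcal N(0,Q_\ell)$. Hence $Q_L,\dots,Q_1$ is a Wishart chain started at $Q_{L+1}=\sigma_a^2I$, and the frames $O_\ell$ are uniform. Given the chain, $f$ is a centered Gaussian process with covariance $K_0(x,x')Q_1/N$.

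The matrix $G_{\ell-1}$ reveals only $O_\ell^\top W_\ell$. The rest of $W_\ell$ can be represented by a fresh standard Gaussian matrix $\tilde W_\ell$, which gives

$$z^\ell(x)=\sqrt N\,O_\ell Q_\ell^{-1/2}f(x)+(I-O_\ell O_\ell^\top)\frac{\tilde W_\ell\,z^{\ell-1}(x)}{\sqrt N}.\tag{A1}$$

All $O_\ell$ and $\tilde W_\ell$ are independent of each other and of $(Q_1,\dots,Q_L,f)$. The condition $F=Y$ involves only $f$, so this remains true under the posterior.

It remains to locate the $Q_\ell$. Put $S_\ell=\sigma_a^{2(L-\ell)}Q_\ell$, so that $S_{L+1}=I$, and put $S_0=U^{L+1}$. Multiply the Wishart densities

$$\det(Q_{\ell+1})^{-N/2}\det(Q_\ell)^{(N-m-1)/2}e^{-\frac N2\operatorname{tr}Q_{\ell+1}^{-1}Q_\ell}$$

by the density of $F$ at $Y$, which is proportional to $\det(Q_1)^{-P/2}e^{-\frac N2\operatorname{tr}Q_1^{-1}Y^\top K_0^{-1}Y}$. The determinants telescope. With respect to $\prod_{\ell=1}^L\det(S_\ell)^{-(m+1)/2}dS_\ell$, the posterior density is proportional to

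$$\exp\Big[-\frac{N}{2\sigma_a^2}\big(H+\varepsilon\log\det S_1\big)\Big],\qquad H=\sum_{\ell=0}^L\operatorname{tr}S_{\ell+1}^{-1}S_\ell,$$

where $\varepsilon=\sigma_a^2(P/N-1)\to0$.

Each term of $H$ is at most $H$, so $S_\ell\preceq HS_{\ell+1}$ and

$$H^{-\ell}U^{L+1}\preceq S_\ell\preceq H^{L+1-\ell}I.$$

Thus the sublevel sets of $H$ are compact. Their volumes, and the entries of $S_\ell^{\pm1}$ on them, grow at most polynomially. Also $H\ge c$ and $|\log\det S_1|\le CH$, so the $\varepsilon$ term changes $H$ by a uniform factor $1+o(1)$.

At a critical point of $H$ we have $S_{\ell-1}=S_\ell S_{\ell+1}^{-1}S_\ell$. Starting from $S_{L+1}=I$, this gives $S_\ell=S_L^{L+1-\ell}$, and $\ell=0$ forces $S_L=U$. The minimizer is therefore unique. Laplace's method in fixed dimension, applied along subsequences on which $U$ converges, yields

$$S_\ell-U^{L+1-\ell}\to0,\tag{A2}$$

with all moments of $S_\ell^{\pm1}$ bounded.

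### 2. Training & Test Posterior

Given the $Q_\ell$ and $F=Y$, the process $f$ is Gaussian with mean $\bar f$ and covariance

$$\frac{Q_1}{N}\big[K_0(x,x')-k_0(x)^\top K_0^{-1}k_0(x')\big].$$

Together with (A2), this proves (10).

The two terms of (A1) are orthogonal. Hence $\hat K_\ell(x,x')$ equals $f(x)^\top Q_\ell^{-1}f(x')$ plus $1/N$ times a sum of $N-m$ conditionally independent Gaussian products, each of mean $\hat K_{\ell-1}(x,x')$. By induction, $\hat K_\ell(x,x')=K_\ell(x,x')+o(1)$. Taking means gives

$$\langle\hat K_\ell(x,x')\rangle=\langle f(x)^\top Q_\ell^{-1}f(x')\rangle+(1-m/N)\langle\hat K_{\ell-1}(x,x')\rangle.$$

Equation (9) follows from (A2), because the learned terms of earlier layers are smaller by powers of $\sigma_a^2$.

Finally, take a fixed number of rows of (A1). The rows of $\sqrt NO_\ell$ become independent standard normal vectors. Given $z^{\ell-1}$, the rows of $\tilde W_\ell z^{\ell-1}/\sqrt N$ are independent $\mathcal N(0,\hat K_{\ell-1})$, and this covariance is asymptotically deterministic. The projection changes each entry by $O(1/N)$ in mean square. With $A=\sqrt NO_LQ_L^{1/2}$, this proves (8). ∎

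## Appendix B: Sigmoidal Networks

### 1. Three Bounds

The bounds in this subsection also apply to ReLU networks with $L=1$.

**Lemma.**

*(a) Any $k$ neurons have relative entropy at most $D/\lfloor N/k\rfloor$ from $\rho^{\otimes k}$.*

*(b) $\langle\sum_i\chi(\theta_i)\rangle\le D+N\log\rho(e^\chi)$. If $\rho(\mathcal B)\le e^{-2s}$ with $s>0$, the expected number of neurons in $\mathcal B$ is at most $(D+Ne^{-s})/s$.*

*(c) If $\rho(e^{c|\chi|})\le C$ and $D=o(N)$, then $\frac1N\sum_i\chi(\theta_i)-\rho(\chi)\to0$ in mean, uniformly over such $\chi$.*

*(d) On the toy task, let $t$ be constant on classes and let $J$ be a set of inputs of fixed size. For the preactivations on $J$, parts (a) and (c) hold conditionally on $A$, on average over $A$. Here $\rho(\cdot|a_i)$ replaces $\rho$, and $C_JD/P$ replaces $D$.*

*Proof.* Relative entropy from a product measure is superadditive over disjoint blocks of coordinates. Exchangeability then gives (a).

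Part (b) is the Donsker–Varadhan inequality $\langle X\rangle\le D+\log\rho^{\otimes N}(e^X)$. For the count, take $\chi=s1_{\mathcal B}$.

For (c), take $X=s|\sum_i(\chi(\theta_i)-\rho(\chi))|$. For small $s$, the logarithm is at most $\log2+CNs^2$. Choose $s=\sqrt{(D+1)/N}$.

For (d), the chain rule bounds the mean relative entropy of all preactivations given $A$ by $D$. Given $A$, the reference measure is a product over both neurons and inputs. There are at least $P/C_J$ disjoint copies of $J$ related by permutations within classes. By superadditivity, each carries at most $C_JD/P$. Now repeat the proofs of (a) and (c). ∎

The second bound is Laplace's. Suppose that $E$ is $C$-Lipschitz in the unit ball about a minimizer. Then $\int e^{-P(E-\min E)}da\ge cP^{-m}$. Since $\min E\le E(0)=0$,

$$\rho(E\ge\min E+\delta)\le CP^m\,e^{-(P-1)\delta}\int e^{-E}da.\tag{B1}$$

Third, $P_0(\|Y-F\|^2)\le CP$. Jensen's inequality for the normalization of (2) therefore gives

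$$\Pi\le e^{CNP}P_0.\tag{B2}$$

A chi-square bound gives $P_0(\|A\|^2/N>u)\le2^{mN/2}e^{-NPu/4}$. Hence $\|A\|^2/N$ has bounded posterior moments of every order, and it is at most $C$ with probability tending to one.

### 2. Training Posterior: Last Layer

Equation (11) is the stationarity condition of

$$G(t)=\log P_0(e^{t\cdot h})-t\cdot Y+\frac T2\|t\|^2.\tag{B3}$$

This function is finite and strictly convex. Its first term is nonnegative because $P_0(h)=0$. It therefore has a unique minimizer, and $G(t)\le G(0)=0$ gives $\|t\|\le2\|Y\|/T\le C\sqrt P$.

The second term of (5) is then $C$-Lipschitz, so $E(a)\ge\frac12|a|^2-C|a|$. Together with $\int e^{-PE}da\ge cP^{-m}$, this gives $\rho(e^{|a|})\le C$.

*Proof of Theorem 2(a).* Take $\nu=\rho^{\otimes N}$ in (7). By (11), $F-Y+Tt$ is an average of $N$ independent centered terms under $\nu$. Hence

$$D+\langle V\rangle\le\frac{\rho(\|h\|^2)}{2T}\le\frac{P\,\rho(|a|^2)}{2T}\le CP.$$

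Lemma (a) and Pinsker's inequality give the independence.

*Proof of (b).* By (B1), $\rho(E\ge\min E+\delta)\le e^{-\delta P/2}$ for large $P$. Lemma (b) with $s=\delta P/4$ bounds the expected fraction by $C_\delta(1/N+e^{-\delta P/4})$.

*Proof of (c).* By uniqueness, $t$ is constant on classes, so $|t_\mu|\le C$. Lemma (d) gives the independence.

For large $R$, the neurons with $|a_i|>R$ form a vanishing fraction by (b). They contribute $o(1)$ to $F_\mu$, by Cauchy–Schwarz and the bound on $\|A\|^2/N$. For the other neurons, Lemma (d) lets us replace $\phi(z_{i\mu})$ by $\rho(\phi(z_\mu)|a_i)$, which is $C$-Lipschitz in $a_i$. By (b) we may then replace $a_i$ by the nearest $a_\gamma$.

Finally, $\langle V\rangle\le CP$ and class symmetry give $\langle|F_\mu-y_\mu+Tt_\mu|^2\rangle\le C/N$. This proves (12). ∎

For $m=1$ on the toy task, isolated branches are automatic along any subsequence on which the class proportions and the class values of $t$ converge. The limit of $E$ is real analytic and coercive in one variable, so it has finitely many minimizers.

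### 3. Training Posterior: All Layers

Here constants may depend on the fixed data set, and $N$ is large.

*Step 1: the order parameters are bounded.* Let $\mathcal G$ be the event that $\|A\|^2/N\le M$, all $\operatorname{tr}\hat C_\ell\le M$, and all $\hat K_\ell\succeq I/M$. By (B2), $\Pi(\mathcal G)\to1$ if the prior probability of failure decays at a sufficiently large exponential rate in $N$. For the first two conditions this follows from chi-square tails with $M$ large, since $\hat K_{\ell-1}\preceq PI$.

For the third, suppose that $\hat K_{\ell-1}\succeq cI$. Split layer $\ell$ into $b=\lfloor N/P\rfloor$ blocks of $P$ neurons. Given the layers below, the $P\times P$ activation matrices of the blocks are independent under the prior. They have densities, so they are almost surely invertible.

The probability that one of them has a singular value below $\epsilon$ is at most some $p(\epsilon)\to0$. This bound is uniform in $\hat K_{\ell-1}$, because the densities $\mathcal N(0,\hat K_{\ell-1})$ are dominated by a multiple of one Gaussian density. Except with probability $(4p)^{b/2}$, half of the blocks have no such singular value, and then $\hat K_\ell\succeq(b\epsilon^2/2N)I$. Choose $\epsilon$ small, one layer after another.

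*Step 2: the conditional law.* Tag $k$ neurons per layer. A prime means that tagged neurons are omitted from a sum, with the factor $1/N$ retained. Let $\mathcal G'$ be the primed version of $\mathcal G$ with bound $2M$. It depends only on untagged neurons and contains $\mathcal G$.

The joint density of readouts and training preactivations is proportional to

$$e^{-\frac N{2T}\|Y-F\|^2}\prod_iP_0(a_i)\prod_{\ell,i}\mathcal N(z_i^\ell\,|\,0,\hat K_{\ell-1}).$$

View it as a function of the tagged variables, on $\mathcal G'$. The likelihood is proportional to

$$\exp\Big[\sum_{\rm tag}\hat t'\cdot h-\frac{1}{2NT}\Big\|\sum_{\rm tag}h\Big\|^2\Big].$$

The untagged neurons of layer $\ell+1$ contribute

$$\exp\Big[-\frac{N-k}2\log\det\hat K_\ell-\frac N2\operatorname{tr}\hat K_\ell^{-1}\hat C'_{\ell+1}\Big]\propto\exp\Big[\frac12\sum_{\rm tag}\phi^\top\tilde K'_\ell\phi+O(1/N)\Big].$$

This is the first order Taylor expansion in $\hat K_\ell=\hat K'_\ell+\frac1N\sum_{\rm tag}\phi\phi^\top$. In the Gaussian factors of the tagged neurons themselves, $\hat K_{\ell-1}=\hat K'_{\ell-1}+O(1/N)$.

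The unnormalized conditional density thus differs from that of the product of the $\rho'_\ell$ by $o(1)$, uniformly on compact sets. Both are bounded above by a multiple of a fixed Gaussian density, and bounded below near the origin. So the normalized laws agree up to $o(1)$, uniformly on $\mathcal G'$, in total variation and on polynomially bounded functions.

On $\mathcal G$, omitting the tagged neurons changes the order parameters by at most $\frac CN\big[1+\sum_{\rm tag}(|a|^2+|z|^2)\big]$. By the Gaussian bound, this tends to zero in every moment.

*Step 3: self-consistency.* Let $\chi$ be a continuous, polynomially bounded function of a neuron in layer $\ell$, and put $d_i=\chi_i-\rho_\ell(\chi)$. By exchangeability,

$$\Big\langle\Big(\frac1N\sum_id_i\Big)^21_{\mathcal G}\Big\rangle=\langle d_1d_21_{\mathcal G}\rangle+O(1/N).$$

Tag neurons 1 and 2. Replace $\rho_\ell(\chi)$ by $\rho'_\ell(\chi)$, and then $\mathcal G$ by $\mathcal G'$. By Steps 1 and 2 and Cauchy–Schwarz, each replacement costs $o(1)$. The conditional mean of the resulting product is $o(1)$ by Step 2. Hence

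$$\frac1N\sum_i\chi_i=\rho_\ell(\chi)+o(1).\tag{B4}$$

The entries of $h$, $\phi\phi^\top$, and $zz^\top$ give (14). This proves Theorem 3. ∎

### 4. Test Posterior

In Theorem 2, adding test preactivations leaves $D$ unchanged, because both measures obey (3). Lemma (c) then gives (15). The moments of $f(x)$ are bounded because $|f(x)|^2\le\|A\|^2/N$. For $L=1$ the law $\rho$ is deterministic, so the variance tends to zero.

In Theorem 3, rule (3) shows that $f(x)$ and $\hat K_\ell(x,x')$ have conditional variance $O(1/N)$ on $\mathcal G$. Their conditional means are neuron averages of functions that depend continuously on the coefficients in (3). On $\mathcal G$ these coefficients lie in a fixed compact set, and the averages are equicontinuous in them. Apply (B4) on a finite net of coefficient values to obtain (15). ∎

## Appendix C: ReLU Networks ($L=1$)

### 1. Training & Test Posterior

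*Existence.* Let $G_R$ be (B3) with the prior restricted to $|a|\le R$. It is smooth and strictly convex, and we minimize it over admissible $t$. Admissibility means that $t\cdot h\le1$ on the compact set $\{h(\theta):(1-1/N)q(\theta)=1\}$. Call an element *active* if equality holds.

At the minimizer, $-\nabla G_R=Y-Tt-\rho_R(h)$ lies in the convex cone of the active elements. This cone is closed, since they form a compact subset of the hyperplane $t\cdot h=1$. If the claim failed, separation would give $u$ with $u\cdot\nabla G_R<0$ and $u\cdot h\le0$ on active elements. Then $u-\epsilon t$ would be an admissible descent direction for small $\epsilon$.

By Carathéodory's theorem, finitely many active elements suffice. Homogeneity absorbs their coefficients into the $\bar\theta_j$, which proves (16).

On the toy task, $t$ is constant on classes by uniqueness. Minimizing $g-q/N$ over $z$ gives

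$$\bar z_\mu=(t_\mu\cdot\bar a)_+/(1-1/N).\tag{C1}$$

Every active $h$ is therefore constant on classes. We can take $n$ at most $m$ times the number of classes.

*Bounds on the solution.* The first term of $G_R$ is convex with zero gradient at the origin, so $t\cdot\rho_R(h)\ge0$. The inner product of (16) with $t$ then gives

$$T\|t\|^2+(1-1/N)\sum_jq(\bar\theta_j)\le t\cdot Y.\tag{C2}$$

Hence $\|t\|^2\le CP$ and $q(\bar\theta_j)\le CP$. On the toy task, a bulk preactivation given $a$ has density proportional to $e^{-z^2/2+s\phi(z)}$ with $|s|\le C$. This completes the check of (H2) there.

Admissibility and the invariance of $h$ under $(a,w)\to(sa,w/s)$ give

$$t\cdot h\le\sqrt P|a||w|\le P|a|^2+|w|^2/4.$$

The convex function $\frac12|a|^2-E(a)$ is thus at most $|a|^2+1$, and it vanishes at $0$. So $E$ is $C$-Lipschitz on bounded sets.

From $g\ge q/N$ we also get $E(a)\ge|a|^2/2N-\frac12\log N$, so $\int e^{-E}da\le CN^{(m+1)/2}$. By (H1) the minimizers lie in the bulk. Since $\log N=o(P)$, (B1) gives, for large $P$,

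$$\rho(E\ge\min E+\delta)\le e^{-\delta P/2}.\tag{C3}$$

In particular $\rho(|a|>R)\le e^{-\Delta P/2}$, and $\int e^{-g}d\theta\le2\int_{|a|\le R}e^{-g}d\theta\le e^{CP}$.

*The cost of an outlier.* Let $\mathcal B_j=\{\theta:\|h(\theta)-Nh(\bar\theta_j)\|^2\le CNP\}$. We claim that

$$\rho(\mathcal B_j)\ge e^{-C\Gamma P}.\tag{C4}$$

At the point $\sqrt N\bar\theta_j$ we have $g=q(\bar\theta_j)\le CP$. It suffices to find a box in $\mathcal B_j$ of volume at least $e^{-C\Gamma P}$ on which $g\le CP$.

For general inputs, $g$ and $h$ have Lipschitz constants at most $C(NP)^2$ within unit distance of this point. A cube of side $(NP)^{-3}$ therefore works.

On the toy task, take $a\in\sqrt N\bar a+[0,1/N]^m$. Take $z_\mu\in\sqrt N\bar z_\mu+[0,1]$ if $\bar z_\mu>0$, and $z_\mu\in[-1,0]$ otherwise. On this box $\partial g/\partial z_\mu=O(1)$ by (C1), and $|\nabla_ag|\le CP\sqrt N$. So $g$ changes by $O(P)$, and each entry of $h$ changes by $O(\sqrt N)$. The volume is $N^{-m}\ge e^{-P}$, which proves (C4).

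*Proof of Theorem 4(a).* In (7), take

$$\nu=\rho_R^{\otimes(N-n)}\otimes\bigotimes_{j=1}^n\rho(\,\cdot\,|\,\mathcal B_j).$$

Its relative entropy is at most $2Ne^{-\Delta P/2}+Cn\Gamma P$. By (16),

$$N(F-Y+Tt)=\sum_{i\le N-n}\big[h(\theta_i)-\rho_R(h)\big]-n\rho_R(h)+\sum_{j=1}^n\big[h(\theta_{N-n+j})-Nh(\bar\theta_j)\big].$$

By (H2) and the definition of $\mathcal B_j$, each of the three terms has mean square at most $CNP$ under $\nu$. Hence $\nu(V)\le CP$, and $D+\langle V\rangle\le C\Gamma P$. Lemma (a) and (d) give the independence statements.

*Proof of (b).* Apply Lemma (b) to (C3) with $s=\delta P/4$.

*Proof of (c).* Homogeneity gives $\rho(e^{g/2})=2^{(m+r)/2}$. For $\chi=(g/2-P-m)_+$ we therefore have $\rho(e^\chi)\le1+e^{-P/2}$. Lemma (b) yields $\langle\max_ig(\theta_i)\rangle\le C\Gamma P$. Now divide by $NP$.

*Proof of (d) and (18).* Split the output as

$$F=\frac1N\sum_{\rm bulk}h(\theta_i)+\sum_{\rm outliers}h(\hat\theta_i).$$

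By (a), $\langle\|F-Y+Tt\|^2\rangle/P\le C\Gamma/N\to0$. If $\Gamma P=o(N)$, Lemma (c) with $\chi=a\phi(z_\mu)1_{|a|\le R}$ replaces the bulk sum by $\rho_R(h)$.

On the toy task with one branch, use Lemma (d), part (b), and (C3). They show that row $\mu$ of the bulk sum and row $\mu$ of $\rho_R(h)$ both equal $a_0\rho(\phi(z_\mu)|a_0)+o(1)$. In either case, comparison with (16) proves (d).

The same splitting and Lemma (c), applied to test observables, give (18). ∎

### 2. Binary Task

By symmetry, $t=\tau y$, and $\tau\ge0$ by (C2). Minimizing over $z$ as in (C1) shows that admissibility means $\tau\le\sqrt2(1-1/N)$. Active elements exist only in the case of equality.

Let $\Phi$ be the standard normal distribution function and put $M(s)=\frac12+e^{s^2/2}\Phi(s)$. Then

$$E(a)=\tfrac12a^2-\tfrac12\log[M(\tau a)M(-\tau a)].$$

A square contains its inscribed disk, so $(2\Phi(s)-1)^2\ge1-e^{-s^2/2}$. Equivalently, $\Phi(s)\Phi(-s)\le\frac14e^{-s^2/2}$. It follows that $M(s)M(-s)\le\frac14+\frac34e^{s^2/2}$, and hence

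$$E(a)\ge-\tfrac12\log\big(\tfrac34+\tfrac14e^{-a^2}\big),\qquad E(0)=0.$$

This gives (H1) for every $R$, with the single branch $a_0=0$. The entries of $\rho_R(h)$ thus tend to zero. Since $1-T\tau\ge1-\sqrt2T>0$, equation (16) requires $n\ge1$, and so $\tau\to\sqrt2$. The Corollary now follows from Theorem 4. ∎

## Appendix D: Counterexamples

In both examples $L=m=1$, and $e_0,e_1,\dots$ are orthogonal inputs of norm $\sqrt{N_0}$.

### 1. Sigmoidal Networks at Fixed $P/N$

For $\mu\le P/2$, take inputs $e_\mu$ with balanced targets $\pm1$. For $\mu>P/2$, take inputs $(e_0+e_\mu)/\sqrt2$ with targets $0$. Let $b=z(e_0)$. We show that, for small fixed $T$ and large fixed $P/N$, the posterior law of $(a,b)$ stays away from its law under $\rho$.

*The mean-field prediction.* By symmetry, $t=\tau y$. Under $\rho$, the variable $b$ is therefore standard normal and independent of $a$.

Let $\nu$ be the equal mixture of two shifted priors, with $a$ and $(z_\mu)_{\mu\le P/2}$ shifted by $\pm(a_1,y)$. For a suitable constant $a_1$ we have $\nu(h)=Y$. Also $\mathrm{KL}(\nu\|P_0)\le C_0P$, with $C_0$ independent of $T$. By Donsker–Varadhan,

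$$0\ge G(t)\ge\frac T2\|t\|^2-C_0P.$$

Fix $T$ so small that this forces $T\tau\le\frac12$. Since $0\le\phi\le1$, equation (11) gives $\rho(|a|)\ge\frac12$. Put

$$v(b)=\operatorname{Var}_\xi\phi\big((b+\xi)/\sqrt2\big),\qquad \chi=a^2v(b)1_{|a|\le R},$$

with $\xi$ standard normal. For large $R$ we have $\rho(\chi)\ge2\eta$, where $\eta>0$ does not depend on $P/N$.

*The posterior.* By Theorem 2(a) and (B2), with probability tending to one, $\|A\|^2/N\le C$ and $s_\pm=\frac1N\sum_i(\pm a_i)_+\ge\frac13$. Condition on such an $A$. Relative to the prior, $(b_i)$ has density proportional to $\zeta^{P/2}$, where

$$\zeta=\mathbb E_\xi\,e^{-u^2/2T},\qquad u=\frac1{\sqrt N}\sum_ia_i\,\phi\big((b_i+\xi_i)/\sqrt2\big).$$

If $\frac1N\sum_i\chi_i\ge\eta$, the terms of $u$ with $|a_i|\le R$ have total variance at least $\eta$. The Berry–Esseen theorem then gives $\zeta\le e^{-c_\eta}$ for large $N$.

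To bound the normalization from below, shift each $b_i$ according to the sign of $a_i$, so that its activation has mean $\epsilon/s_\pm$. This costs relative entropy at most $C_\epsilon N$. It makes $u$ centered, with variance at most $C\epsilon$. By Jensen's inequality, the normalization is at least $e^{-C_\epsilon N-C\epsilon P}$.

The event $\frac1N\sum_i\chi_i\ge\eta$ thus has conditional probability at most

$$\exp\big(-c_\eta P/2+C\epsilon P+C_\epsilon N\big).$$

This tends to zero if we choose first $\epsilon$ small and then $P/N$ large. Since $\chi$ is bounded, $\langle\chi_1\rangle\le\eta+o(1)$, whereas $\rho(\chi)\ge2\eta$. ∎

### 2. An Analog Code in a ReLU Network

Take inputs $\pm e_j$ with targets $\pm1$, for $1\le j\le P/2$. Let $w_j=z(e_j)$ and $t=\tau y$. Since $\phi(z)-\phi(-z)=z$, we have $t\cdot h=\tau a\sum_jw_j$. Thus $\rho$ is Gaussian:

$$a\sim\mathcal N(0,U),\qquad U^{-1}=P(1-\tau^2/2),\qquad w_j\,|\,a\sim\mathcal N(\tau a,1).$$

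Equation (11) becomes $\frac12\tau U=1-T\tau$, which has a solution in $(0,\sqrt2)$. For $T<1/\sqrt2$ and $P\to\infty$, this solution has $\tau\to\sqrt2$ and $U\to\sqrt2-2T$.

Inequality (7) with $\nu=\rho^{\otimes N}$ gives $D\le CP$. For $P\to\infty$ with $P=o(N)$, the readouts are therefore asymptotically independent $\mathcal N(0,\sqrt2-2T)$. The code is analog, although the neurons are ReLU. ∎
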